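# Inductive knowledge without exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model that can be reconstructed from a few dominant observations is known to be reliable when the observations and the case to be predicted are exchangeable. Stratified surveys and data pooled from different sources do not meet this condition. We study procedures that select the best model covering a sample of fixed size $N$, and we measure coverage by weighting each member of the population by its probability of being sampled. Let $K$ be the number of dominant observations.

For every strongly Rayleigh sampling design, and for independent observations with arbitrary and different laws, the certificate of Campi and Garatti remains valid once the certified coverage is multiplied by $1-K/N$. The confidence of the corrected certificate is exact in the worst case, and the expected coverage is at least $(1-\mathbb E K/N)^2$. For small $K/N$, the worst-case risk is thus about twice that under exchangeability, and stratified sampling can incur this price. These results follow from a transfer principle for designs that, even after conditioning, test fixed conjectures as severely as independent sampling does. We also obtain risk bounds of order $K/N$ for all such designs and for all negatively associated designs. Latin hypercube sampling in $D$ dimensions costs a factor of order $D$.

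**Keywords** Inductive methods · Dominance · Sampling designs · Scenario approach · Negative dependence

## 1 Introduction

Any justification of induction must say how the cases we have seen relate to those we have not. Campi (2023) assumes that all samples of $N$ members of a population are equally likely. He proves that a procedure whose model can always be rebuilt from $c$ *dominant* observations mispredicts a new member with probability at most $c/(N+1)$. Nothing about the population has to be known. The argument rests on the exchangeability of the observations with the new member, which Campi reads as a form of Hume's uniformity of nature.

Samples are seldom collected in this way. A survey of Italians takes a prescribed number of people from each district. An engineer runs one test in each operating condition. A record of measurements spans years over which the phenomenon changes. We therefore ask:

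- does dominance still confer reliability in these situations?
- which property of the sampling mechanism can replace exchangeability?
- how much reliability is lost?

Previous work on dominance belongs to the *scenario approach* (Calafiore and Campi, 2005). For independent and identically distributed (i.i.d.) observations, Campi and Garatti (2018, 2023) certify a model from the number of dominant observations in the sample at hand. Paccagnan and Tirlea (2026) and Calafiore (2026) show that this certificate is tight. The latter also finds the exact worst case for every nondecreasing risk certificate, under both i.i.d. and simple random sampling.

For heterogeneous observations and survey designs, concentration inequalities are available for sets fixed in advance (Hoeffding, 1956; Bertail and Clémençon, 2019). Conformal methods recalibrate a prediction set with weights (Barber et al., 2023; Wieczorek, 2023). Neither line of work certifies a model through its dominant observations, and we know of no earlier result that does so for the designs considered here.

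One might expect stratification to be harmless, since it makes a sample more representative. We shall see that it can nearly double the risk. We also prove that nothing worse happens in a large class of designs, and we give a certificate for this class whose confidence cannot be improved.

Section 2 introduces the setting and the main results. Section 3 treats wider classes of designs with larger constants, and Section 4 discusses the interpretation. The derivations are collected in Section 5.

## 2 Sampling designs and reliability

### 2.1 Procedures and their complexity

The population is a finite set $\mathcal X$ with $Q$ members. We identify a model with the set of members that it covers. A *procedure* $P$ assigns a model to every $T\subseteq\mathcal X$ so that

$$T\subseteq P(T),\qquad\text{and}\qquad T\subseteq T'\subseteq P(T)\ \Longrightarrow\ P(T')=P(T).\tag{1}$$

Campi's procedures select the best candidate model containing $T$. With ties broken in a fixed order they satisfy (1), because an optimum that survives additional constraints remains optimal. We assume neither convexity nor uniqueness of the dominant observations.

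**Definition 1** (*dominant set and complexity*) Fix an ordering of the subsets of $\mathcal X$ in which smaller sets come first. The *dominant set* $\kappa(T)$ is the first $A\subseteq T$ with $P(A)=P(T)$. The *complexity* of a sample $S$ is $K=|\kappa(S)|$. ∗

### 2.2 Designs and coverage

A *design* of size $N\ge1$ is the probability law of a random sample $S\subseteq\mathcal X$ with exactly $N$ members. Its inclusion probabilities are $\pi_x=\mathbb P\{x\in S\}$, and $\mu(x)=\pi_x/N$ is a probability on $\mathcal X$.

**Definition 2** (*coverage, risk and reliability*) The *coverage* of the model is $C=\mu(P(S))$, and its *risk* is $V=1-C$. The *reliability* of the procedure is $\mathbb E C$. ∗

If all inclusion probabilities are equal, $V$ is the proportion of the population that the model misses. Campi counts among the unsampled members only, which multiplies $V$ by $Q/(Q-N)$. Two examples show that his bound does not extend to other designs as it stands.

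**Example 1** (*dominance without reliability*) Let $q$ be prime, let $\mathcal X$ be the plane over the integers modulo $q$, and let $S$ be a uniformly random non-vertical line. Single members and pairs are sampled with the same probabilities as when one member is drawn independently from each column. Let $P$ select the first line containing the sample, or $\mathcal X$ if there is none. Then $K\le2$, yet the model covers nobody outside the sample. ∗

**Example 2** (*stratification can nearly double the risk*) There are $N=km$ strata, labelled $(i,t)$ with $1\le i\le k$ and $1\le t\le m$. Each has $q$ members, one of whom is drawn uniformly, independently across strata. Members are constraints on $(\theta,h)\in\mathbb R^k\times\mathbb R$. In stratum $(i,t)$, one *rare* member requires $\theta_i\ge t$, and the others require

$$h\ \ge\ |\theta|^2-\tfrac12(\theta_i-t)^2+\tfrac12 .$$

The procedure minimizes $h$ subject to $h\ge|\theta|^2$ and the sampled constraints. The model consists of the members whose constraint the solution satisfies. This is a convex program in $k+1$ variables, so simple random sampling would give $\mathbb EV\le(k+1)/(N+1)$.

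For a stratified sample, the solution has $h=|\theta|^2$, and $\theta_i$ is the largest $t$ for which the rare member of $(i,t)$ was drawn, or $0$ if there is none. The model misses the rare members with $t>\theta_i$. If $\theta_i>0$, it also misses all the ordinary members of stratum $(i,\theta_i)$. For each $i$, both groups have expected size $(q-1)[1-(1-1/q)^m]$. Hence

$$\mathbb EV=\frac{2k}{N}\Big(1-\frac1q\Big)\Big[1-\Big(1-\frac1q\Big)^m\Big].$$

With $k=9$, $m=100$ and $q=20$, this is $1.89\%$, whereas $(k+1)/(N+1)$ is $1.11\%$. ∗

### 2.3 Severe designs

Suppose that $|A|<N$ and $\mathbb P\{A\subseteq S\}>0$. The *conditional design* given $A$ is the law of $S\setminus A$ given $A\subseteq S$. Its normalized inclusion probabilities are

$$\mu_A(x)=\frac{\mathbb P\{x\in S\setminus A\mid A\subseteq S\}}{N-|A|}.$$

In particular, $\mu_\emptyset=\mu$.

**Definition 3** (*severe and repulsive designs*) A design is *severe* if, for every such $A$ and every $y\in[0,1]^{\mathcal X}$,

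$$\mathbb E\Big[\prod_{x\in S\setminus A}y_x\ \Big|\ A\subseteq S\Big]\ \le\ \Big(\sum_x\mu_A(x)\,y_x\Big)^{N-|A|}.\tag{2}$$

It is *repulsive* if $\mathbb P\{x\in S\mid A\subseteq S\}\le\pi_x$ for every such $A$ and every $x\notin A$. ∗

To read (2), take a conjecture fixed in advance, and let $y_x$ be the probability that it passes a test on member $x$. The conjecture must be no more likely to survive the sample than to survive equally many independent draws from $\mu_A$. Inequality (2) is the *entropic independence* of Anari et al. (2022), required of all conditional designs.

A design is severe whenever its generating polynomial $g(y)=\mathbb E\prod_{x\in S}y_x$ is log-concave on the positive orthant (see Sect. 5.1). This covers the uniform law on the bases of any matroid (Anari et al., 2021).

It also covers the *strongly Rayleigh* designs, those for which $g$ has no zero with all coordinates in the open upper half-plane (Brändén and Huh, 2020). These designs are moreover *negatively associated*: increasing functions of $S$ that depend on disjoint sets of members have nonpositive covariance (Borcea et al., 2009). They are therefore both severe and repulsive. They include:

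- simple random sampling, and stratified sampling with any allocation;
- conditional Poisson and Sampford sampling (Brändén and Jonasson, 2012);
- determinantal sampling of fixed size.

### 2.4 Reliability under a severe design

Once the dominant observations are set aside, the rest of the sample serves to test the model. We first measure coverage as seen by this remainder.

**Definition 4** (*residual coverage*) The *residual coverage* is $C_*=\mu_{\kappa(S)}(P(S))$ if $K<N$, and $C_*=1$ if $K=N$. ∗

For $0\le k\le N$ and $0\le t<1$, let

$$\Psi(k,t)=\frac1N\sum_{n=0}^{N-1}\frac{\binom nk}{\binom Nk}(1-t)^{-(N-n)}.$$

Given $\beta\in(0,1)$ and $k<N$, let $\varepsilon_k\in(0,1)$ be the unique solution of $\Psi(k,\varepsilon_k)=1/\beta$, and put $\varepsilon_N=1$. The certificate of Campi and Garatti (2023) states that, for i.i.d. observations, the coverage is at least $1-\varepsilon_K$ with probability at least $1-\beta$.

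A *refinement* of a design replaces each member by $q$ variants. Each sampled member is then represented by one of its variants, chosen uniformly and independently.

**Proposition 1** *For every severe design and every procedure,*

$$\mathbb E\left[\frac{\binom nK}{\binom NK}\,C_*^{-(N-n)}\right]\le1,\qquad n=0,\dots,N-1,\tag{3}$$

*and consequently*

$$\mathbb P\{C_*<1-\varepsilon_K\}\le\beta.\tag{4}$$

*The severe designs form the largest class of designs that is closed under conditioning and refinement and in which (3) holds for all procedures.* ∗

The derivation is in Sect. 5.2. The weights $\mu_A$ depend only on the design, so (4) gives a computable certificate for the actual risk. With probability at least $1-\beta$, either $K=N$ or

$$V\le\max\{\mu(B):\ B\cap\kappa(S)=\emptyset,\ \ \mu_{\kappa(S)}(B)\le\varepsilon_K\}.$$

**Example 3** (*Italians by district*) Draw a simple random sample in each district. If at most a fraction $\alpha<1$ of the observations in each district is dominant, then $\mu_{\kappa(S)}(x)\ge(1-\alpha)\mu(x)$ for $x\notin\kappa(S)$. The certified risk is then at most $\varepsilon_K/(1-\alpha)$. Little is lost when every district retains most of its observations as tests. ∗

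### 2.5 The price of giving up exchangeability

The next result needs no information on which design was used.

**Proposition 2** *For every severe and repulsive design, in particular every strongly Rayleigh design, and for every procedure,*

$$\mathbb EC\ \ge\ \Big(1-\frac{\mathbb EK}{N}\Big)^2,\tag{5}$$

$$\mathbb P\Big\{C<\Big(1-\frac KN\Big)(1-\varepsilon_K)\Big\}\le\beta.\tag{6}$$

*Moreover, for every integer $c\ge0$ and every $t>0$,*

$$\mathbb P\Big\{K\le c,\ V>\frac{2c+\sqrt{2ct}+t}{N}\Big\}\le e^{-t},\qquad \mathbb E[V\,1(K\le c)]\le\frac{2c+\sqrt{2c}+1}{N}.\tag{7}$$

*The same conclusions hold for $N$ independent observations with arbitrary laws $\mathbb P_1,\dots,\mathbb P_N$ on a measurable space. In that case $C=\frac1N\sum_j\mathbb P_j(P(S))$, property (1) is required for finite sets, and the quantities involved are assumed measurable.* ∗

The derivation is in Sect. 5.3. Inequality (5) is the counterpart of Campi's Proposition 1. For a regression layer of complexity 3 fitted to 99 observations, it guarantees a reliability of $94\%$, against $97\%$ under exchangeability.

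The second inequality in (7) concerns a user who rejects the model when $K>c$. Campi's Proposition 2 treats this case under simple random sampling, with a bound of order $c\ln(N/c)/N$ for small $c/N$. No logarithm appears in (7).

The simplest stratified design already shows that (6) is exact and that (5) is nearly so.

**Proposition 3** *Fix $N$. Take $N$ strata of $q$ members each, and draw one member uniformly from each stratum, independently. There are procedures, each selecting the best model containing the sample, with the following properties.*

*(a) For any $\beta\in(0,1)$ and $\delta>0$, if $q$ is large enough, some procedure makes the probability in (6) exceed $\beta-\delta$.*

*(b) For $1\le c\le N$ and each $q$, some procedure has $K=c$ on every sample of the design, and the reliabilities of these procedures satisfy*

$$\lim_{q\to\infty}\mathbb EC=\Big(1-\frac cN\Big)\Big(1-\frac c{N+1}\Big).$$ ∗

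The derivation is in Sect. 5.4.

## 3 Beyond severe and repulsive designs

A risk of order $K/N$ persists well outside the scope of Proposition 2, with larger constants. We include *Latin hypercube sampling* (McKay et al., 1979), which is common in simulation. There $\mathcal X=\{1,\dots,N\}^D$ with $D\ge2$, and the sample consists of the $N$ points $(\sigma_1(i),\dots,\sigma_D(i))$, where $\sigma_1,\dots,\sigma_D$ are independent uniform permutations.

**Proposition 4** *For the designs in the table, every procedure and every $\beta\in(0,1)$,*

$$\mathbb EV\le\frac{\gamma_1\,\mathbb EK}{N},\qquad \mathbb P\Big\{V>\frac{\gamma_1K+\gamma_2\ln(1/\beta)}{N}\Big\}\le\beta.\tag{8}$$

| Design of size $N$ | $\gamma_1$ | $\gamma_2$ |
|---|---|---|
| severe | $3.3$ | $4/3$ |
| negatively associated | $5.5$ | $5/3$ |
| Latin hypercube in dimension $D$ | $6D+2$ | $4$ |

*For the Latin hypercube design and $1\le c\le N$, some procedure has $K=c$ and $C=(1-c/N)^D+c/N^D$ on every sample of the design.* ∗

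The derivation is in Sect. 5.5. The last procedure has risk close to $cD/N$ when $cD/N$ is small, so the linear growth of $\gamma_1$ with $D$ is unavoidable.

## 4 Discussion

### 4.1 Interpretation in terms of the uniformity of nature

In Proposition 2, every observation may come from a different law, and no two laws need resemble each other. Dominance still guarantees that the model describes the pooled population. The guarantee concerns that population only. It says nothing about members who could not have been sampled.

The correction $1-K/N$ has a simple meaning. With one observation per stratum, a stratum whose observation is used to build the model has none left to test it. The model may be wrong on nearly all of these $K$ strata. On the remaining strata it enjoys the i.i.d. certificate.

### 4.2 Interpretation in terms of severe tests

Popper (1963) and Mayo (1996) tie the credit due to a conjecture to the severity of the tests it has survived. We have borrowed their word for the narrow property (2), which concerns only conjectures stated in advance. Proposition 1 shows that this property, if it persists under conditioning, also certifies models fitted to the data, whatever their complexity.

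Two questions remain open. For severe designs in general, Propositions 3 and 4 place the best constant in the bound on $\mathbb EV$ between $2$ and $3.3$. We also do not know whether all the exact i.i.d. bounds of Calafiore (2026) survive with the correction $1-K/N$. Our argument transfers those that follow from (3).

## 5 Derivation of the results

### 5.1 Symbols and preliminary facts

We write $\pi(B)=\sum_{x\in B}\pi_x$ and $y^A=\prod_{x\in A}y_x$. The symbol $1(\cdot)$ is an indicator, $\mathrm{KL}$ is relative entropy, and $\binom nk=0$ for $k>n$. By homogeneity, (2) extends to all $y\ge0$. Conditional designs of a severe design are severe.

*Log-concavity implies severity.* Let $g_A(y)$ be the left-hand side of (2). Up to a constant factor, it is the limit of $t^{-|A|}g(y)$ when the coordinates in $A$ are set to $t\to\infty$. So $g_A$ is log-concave if $g$ is. At $y=(1,\dots,1)$, the function $\ln g_A$ vanishes and has gradient $(N-|A|)\mu_A$. Concavity gives $g_A(y)\le1$ for positive $y$ with $\sum_x\mu_A(x)y_x=1$. Homogeneity and continuity give (2).

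*Dominant sets survive deletions.* We have

$$\kappa(T)\subseteq T'\subseteq T\ \Longrightarrow\ \kappa(T')=\kappa(T).\tag{9}$$

Indeed, (1) gives $P(T')=P(T)$. Every candidate for $\kappa(T')$ is therefore a candidate for $\kappa(T)$, and $\kappa(T)$ is one of them.

### 5.2 Derivation of Proposition 1

We compare the sample with a random sub-sample, a device familiar from Clarkson and Shor (1989) and from the scenario approach. Independence is replaced by the following lemma. Its proof is the entropy-contraction argument of Cryan et al. (2021) and Anari et al. (2022).

**Lemma 1** *Let $(x_1,\dots,x_m)$ be a sample from a severe design of size $m$, listed in uniformly random order, and let $\mu$ be the law of $x_1$. Let $\mathcal D$ be a family of subsets of a set $M$, closed under taking subsets, and put $d_j=\mathbb P\{\{x_1,\dots,x_j\}\in\mathcal D\}$. If $d_m>0$, then*

$$d_j\ \ge\ d_m\,\mu(M)^{-(m-j)},\qquad 0\le j\le m.$$

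*Proof.* Let $\nu$ be the law of the list conditional on $\{x_1,\dots,x_m\}\in\mathcal D$. Let $H_j$ be the relative entropy of the law of $(x_1,\dots,x_j)$ under $\nu$ with respect to its original law. Then $H_0=0$ and $H_m=-\ln d_m$. Under $\nu$ the first $j$ entries form a set in $\mathcal D$, so $H_j\ge-\ln d_j$.

Fix $j<m$ and an initial segment $(x_1,\dots,x_j)$ of positive $\nu$-probability. Given this segment, let $p'$ and $\nu'$ be the laws of the remaining set, originally and under $\nu$. Let $p'_1$ and $\nu'_1$ be the corresponding laws of $x_{j+1}$. In both cases the remaining set is listed in uniformly random order.

Put $y_x=\nu'_1(x)/p'_1(x)$, with $y_x=0$ where $p'_1(x)=0$. By (2), the remaining set $S'$ satisfies $\mathbb E_{p'}y^{S'}\le1$. The variational inequality for relative entropy then gives

$$\mathrm{KL}(\nu'\|p')\ \ge\ \mathbb E_{\nu'}\ln y^{S'}-\ln\mathbb E_{p'}y^{S'}\ \ge\ (m-j)\,\mathrm{KL}(\nu'_1\|p'_1).$$

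Averaging over the initial segment and using the chain rule, we get

$$H_m-H_j\ge(m-j)(H_{j+1}-H_j).$$

Equivalently, $H_m-H_{j+1}\ge\frac{m-j-1}{m-j}(H_m-H_j)$. Iterating from $j=0$ yields $H_j\le(j/m)H_m$, and hence $d_j\ge d_m^{\,j/m}$.

Finally, (2) applied to the indicator of $M$ gives $d_m\le\mu(M)^m$. Thus

$$d_j\ge d_m\cdot d_m^{-(m-j)/m}\ge d_m\,\mu(M)^{-(m-j)}.\qquad\square$$

Fix $n<N$, and let $T$ be a uniformly random subset of $S$ of size $n$. Take a set $A$ of size $k\le n$ with $\mathbb P\{\kappa(S)=A\}>0$, and put

$$\mathcal D=\{E\subseteq\mathcal X\setminus A:\ \kappa(A\cup E)=A\}.$$

By (9), this family is closed under taking subsets. Its sets lie in $P(A)$, because $E\subseteq P(A\cup E)=P(A)$. Define $d_j$ as in Lemma 1, for the conditional design given $A$, which has size $N-k$.

For every sample containing $A$, the probability that $T$ contains $A$ is $\binom nk/\binom Nk$. When it does, $T\setminus A$ is a uniformly random subset of $S\setminus A$ of size $n-k$. Therefore

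$$\mathbb P\{\kappa(S)=A\}=\mathbb P\{A\subseteq S\}\,d_{N-k},\qquad \mathbb P\{\kappa(T)=A\}=\mathbb P\{A\subseteq S\}\frac{\binom nk}{\binom Nk}\,d_{n-k}.$$

Lemma 1 now gives

$$\mathbb P\{\kappa(T)=A\}\ \ge\ \mathbb P\{\kappa(S)=A\}\,\frac{\binom nk}{\binom Nk}\,\mu_A(P(A))^{-(N-n)}.$$

The left-hand sides sum over $A$ to at most 1, which proves (3).

Averaging (3) over $n$ gives $\mathbb E\,\Psi(K,1-C_*)\le1$. If $C_*<1-\varepsilon_K$, then $K<N$ and $\Psi(K,1-C_*)>1/\beta$. Markov's inequality proves (4).

It remains to prove the last assertion. For a refined design, (2) is the original inequality with each $y_x$ replaced by its average over the variants of $x$. So the severe designs are closed under refinement as well as conditioning.

Conversely, suppose that (2) fails for some $A$ and $y$. By continuity we may take all the $y_x$ rational, with common denominator $q$. Refine the conditional design given $A$, and let $M$ contain $qy_x$ variants of each $x$. Consider the procedure that returns $M$ if $M$ contains the sample, and the whole population otherwise. Its complexity is zero exactly when $M$ contains the sample. For this design and procedure, the expectation in (3) with $n=0$ is the left-hand side of (2) divided by the right-hand side. It therefore exceeds 1. □

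### 5.3 Derivation of Proposition 2

Repulsiveness gives $(N-|A|)\mu_A(x)\le N\mu(x)$ for every $x$. Summing over the model, we obtain

$$C\ge\Big(1-\frac KN\Big)C_*,\tag{10}$$

which also holds when $K=N$. We derive (5)–(7) from (3) and (10) alone.

Inequality (6) follows from (4) and (10). For $n=N-1$, (3) reads $\mathbb E[(1-K/N)/C_*]\le1$. The Cauchy–Schwarz inequality then gives (5):

$$\Big(1-\frac{\mathbb EK}N\Big)^2\le\mathbb E\Big[\frac{1-K/N}{C_*}\Big]\ \mathbb E\Big[\Big(1-\frac KN\Big)C_*\Big]\le\mathbb EC.$$

For (7), note that (3) is trivially true for $n=N$. Fix $z\in(0,1)$, multiply (3) by $\binom Nn(1-z)^nz^{N-n}$, and sum over $0\le n\le N$. The result is

$$\mathbb E\big[(1-z)^K(1-z+z/C_*)^{N-K}\big]\le1.$$

We have $1-z+z/C_*\ge C_*^{-z}\ge e^{z(1-C_*)}$. Also, (10) gives $(N-K)(1-C_*)\ge NV-K$. Hence $\mathbb E[(1-z)^Ke^{z(NV-K)}]\le1$, and so

$$\mathbb E\big[e^{z(NV-2c)}\,1(K\le c)\big]\le e^{-zc}(1-z)^{-c}\le\exp\frac{cz^2}{2(1-z)}.$$

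For $c\ge1$, apply Markov's inequality with $z=s/(1+s)$, where $s=\sqrt{2t/c}$. For $c=0$, let $z\to1$. This proves the first part of (7).

It follows that $(NV-2c)_+1(K\le c)$ is stochastically smaller than $\sqrt{2c\tau}+\tau$, where $\tau$ is a standard exponential variable. The mean of the latter is at most $\sqrt{2c}+1$, which proves the second part.

Now let $x_1,\dots,x_N$ be independent, with laws $\mathbb P_1,\dots,\mathbb P_N$. Let $I$ be the first set of $K$ indices whose observations reproduce the model. Put $q_j=\mathbb P_j(P(S))$, and define $C_*$ as the average of the $q_j$ over $j\notin I$, with $C_*=1$ if $K=N$. Then (10) holds.

To prove (3), take a set $J$ of $r=N-n$ indices, and let $M_J$ be the model built from the observations outside $J$. Conditioning on those observations gives, with $0/0=0$,

$$\mathbb E\prod_{j\in J}\frac{1(x_j\in M_J)}{\mathbb P_j(M_J)}\le1.$$

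Average over $J$ and retain only the sets disjoint from $I$. They form a fraction $\binom nK/\binom NK$ of all the sets. For each of them, $M_J=P(S)$ and the product equals $\prod_{j\in J}q_j^{-1}$. When $K\le n$, two applications of the arithmetic–geometric mean inequality bound the average of these products below by

$$\Big(\prod_{j\notin I}q_j\Big)^{-r/(N-K)}\ \ge\ C_*^{-r}.$$

This proves (3), and with it (5)–(7). □

### 5.4 Derivation of Proposition 3

An *inspection rule* examines members of the population one at a time and asks whether each belongs to a given set $T$. The answers so far determine which member comes next and when to stop. Let $A(T)$ and $B(T)$ be the members found present and absent, and set $P(T)=\mathcal X\setminus B(T)$.

This procedure selects a best model. Rank the possible sequences of answers lexicographically, with "absent" before "present". Any sequence ranked before that of $T$ declares some member of $T$ absent. So $P(T)$ is the first model that contains $T$.

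Its complexity is $|A(T)|$. The set $A(T)$ produces the same answers as $T$. If a subset of $T$ omits members of $A(T)$, the first of them to be examined is excluded from the model, which therefore differs from $P(T)$.

Write the population as $\{1,\dots,N\}\times\{1,\dots,q\}$, and call the second coordinate the *level*. Represent the sample as $\{(j,\lceil qU_j\rceil)\}_{j\le N}$, where the $U_j$ are independent and uniform on $(0,1)$. Both rules below scan the population level by level. When the scan ends, they examine all remaining members of the strata in which someone has been found. For a sample of the design, all these further answers are "absent".

*Part (b).* End the scan when the $c$-th member is found, so that $K=c$. As $q\to\infty$, the coverage tends almost surely to $(1-c/N)(1-U_{(c)})$, where $U_{(c)}$ is the $c$-th smallest $U_j$. Since $\mathbb EU_{(c)}=c/(N+1)$, bounded convergence gives the claim.

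*Part (a).* We use the boundary-crossing experiment that governs the i.i.d. case in Calafiore (2026). Take $\beta'\in(0,\beta)$ with $\beta'>\beta-\delta$, and let $\varepsilon'_k>\varepsilon_k$, for $k<N$, be the corresponding thresholds. Put $K_t=\#\{j:U_j\le t\}$.

For each nonempty index set $J$, the process $\prod_{j\in J}[1(U_j>t)/(1-t)]$ is a martingale on $[0,1)$. Average first over the sets $J$ of size $N-n$, and then over $n=0,\dots,N-1$. This shows that $\Psi(K_t,t)$ is a martingale. It starts at 1, has no upward jumps, and vanishes from time $\max_jU_j$ on. By optional stopping, it reaches $1/\beta'$ with probability exactly $\beta'$. In other words,

$$\mathbb P\{K_{\varepsilon'_k}=k\text{ for some }k<N\}=\beta'.\tag{11}$$

End the scan as soon as, for some $k<N$, level $\lceil q\varepsilon'_k\rceil$ has just been completed and exactly $k$ members have been found. Otherwise scan the whole population. By (11), the probability of ending in the first way tends to $\beta'$ as $q\to\infty$. In that event $K=k$ and

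$$C\le\Big(1-\frac kN\Big)(1-\varepsilon'_k)+\frac1q<\Big(1-\frac kN\Big)(1-\varepsilon_k).$$

The last inequality holds for all $k<N$ once $q$ is large enough. □

### 5.5 Derivation of Proposition 4

We compare the design with independent inclusion. The argument uses a weighted form of the second-moment bound of de Caen (1997), in the spirit of Mossel et al. (2022).

**Lemma 2** *Suppose that, for some $L,a>0$ and all disjoint $I,B\subseteq\mathcal X$,*

$$\mathbb P\{I\subseteq S,\ S\cap B=\emptyset\}\le L^{|I|}\,\pi^I\,e^{-a\pi(B)}.\tag{12}$$

*Then, for every procedure and every $\lambda\in(0,a)$, (8) holds with*

$$\gamma_1=\frac{\ln(1+L/\lambda)}{a-\lambda},\qquad\gamma_2=\frac1{a-\lambda}.$$

*Proof.* Let $T$ contain each $x$ independently with probability $t_x=1-e^{-\lambda\pi_x}$. Fix a model $M$, and put $B=\mathcal X\setminus M$ and $\rho(A)=\mathbb P\{\kappa(S)=A\}$. Below, $A$ and $A'$ range over the sets that have positive $\rho$ and produce the model $M$. Define

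$$Y=\sum_A\rho(A)\,\frac{1(A\subseteq T)}{t^A}.$$

If $Y>0$ and $T\cap B=\emptyset$, then $P(T)=M$ by (1). These two events are independent, since $Y$ depends only on $T\cap M$. Hence

$$\mathbb P\{P(T)=M\}\ge e^{-\lambda\pi(B)}\,\mathbb P\{Y>0\}.$$

Writing $1=Y/Y$ on $\{Y>0\}$ and applying Jensen's inequality, we get

$$\mathbb P\{Y>0\}=\sum_A\rho(A)\,\mathbb E[1/Y\mid A\subseteq T]\ \ge\ \sum_A\frac{\rho(A)}{\mathbb E[Y\mid A\subseteq T]}.$$

For $I\subseteq A$, the sum of $\rho(A')$ over $A'\supseteq I$ is at most the left-hand side of (12). Moreover, $1/t_x-1\le1/(\lambda\pi_x)$. Therefore

$$\begin{aligned}\mathbb E[Y\mid A\subseteq T]&=\sum_{A'}\frac{\rho(A')}{t^{A\cap A'}}=\sum_{I\subseteq A}\ \prod_{x\in I}\Big(\frac1{t_x}-1\Big)\sum_{A'\supseteq I}\rho(A')\\&\le\Big(1+\frac L\lambda\Big)^{|A|}e^{-a\pi(B)}.\end{aligned}$$

Combine the three estimates and sum over $M$. Since $\pi(B)=NV$ when $P(S)=M$, we obtain

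$$\mathbb E\big[(1+L/\lambda)^{-K}e^{(a-\lambda)NV}\big]\le1.$$

Jensen's and Markov's inequalities give the two parts of (8). □

We now verify (12) in the three cases. We may assume that $\mathbb P\{I\subseteq S\}>0$, and we write $k=|I|$.

*Severe designs.* Use (2) with $A=\emptyset$, taking $y_x=1/\pi_x$ on $I$, $y_x=0$ on $B$, and $y_x=1$ elsewhere. This gives

$$\frac{\mathbb P\{I\subseteq S,\ S\cap B=\emptyset\}}{\pi^I}\le\Big(1+\frac{k-\pi(B)}N\Big)^N\le e^{k-\pi(B)}.$$

So $L=e$ and $a=1$. With $\lambda=1/4$ we get $\gamma_1=\frac43\ln(1+4e)<3.3$ and $\gamma_2=4/3$.

*Negatively associated designs.* Let $F=\mathcal X\setminus(I\cup B)$. The event in (12) implies both $I\subseteq S$ and $|S\cap F|\ge N-k$. These are increasing events on disjoint sets of members, and the second implies $|S\cap B|\le k$. Repeated use of negative association gives

$$\begin{aligned}\mathbb P\{I\subseteq S,\ S\cap B=\emptyset\}&\le\pi^I\,\mathbb P\{|S\cap B|\le k\}\le\pi^I\,5^k\,\mathbb E\,5^{-|S\cap B|}\\&\le\pi^I\,5^k\prod_{x\in B}\Big(1-\frac45\pi_x\Big).\end{aligned}$$

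So $L=5$ and $a=4/5$. With $\lambda=1/5$ we get $\gamma_1=\frac53\ln26<5.5$ and $\gamma_2=5/3$.

*Latin hypercubes.* Here $\pi_x=N^{1-D}$. Since $N!/(N-k)!\ge(N/e)^k$,

$$\mathbb P\{I\subseteq S\}=\Big(\frac{(N-k)!}{N!}\Big)^{D-1}\le e^{k(D-1)}\pi^I.$$

Given $I\subseteq S$, the rest of the sample is a Latin hypercube sample in the grid $G$ of points that share no coordinate with a point of $I$. This grid has side $n=N-k$ and omits at most $kDN^{D-1}$ points. Hence $|B\cap G|/N^{D-1}\ge\pi(B)-kD$.

Carlen et al. (2006) proved that, for a uniform permutation $\sigma$ of $\{1,\dots,n\}$ and nonnegative functions $f_1,\dots,f_n$,

$$\mathbb E\prod_{i=1}^nf_i(\sigma(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^nf_i(j)^2\Big)^{1/2}.$$

Apply this to the $D$ permutations in turn, starting from the indicator of $G\setminus B$. For $n\ge1$, the conditional probability of avoiding $B$ is then at most

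$$\Big(1-\frac{|B\cap G|}{n^D}\Big)^{n/2}\le\exp\Big(-\frac{\pi(B)-kD}2\Big).$$

For $n=0$ the last expression is at least 1, so the bound still holds. Thus $L=e^{3D/2-1}$ and $a=1/2$. With $\lambda=1/4$ we get $\gamma_1=4\ln(1+4e^{3D/2-1})\le6D+2$ and $\gamma_2=4$.

For the last assertion, use an inspection rule as in Sect. 5.4. First examine all points whose first coordinate is at most $c$, which finds exactly $c$ members of the sample. Then examine all points that share a coordinate with one of those found. The model consists of these $c$ members and a grid of side $N-c$. Hence $K=c$ and $C=[(N-c)^D+c]/N^D$. □
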